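\documentclass[11pt,a4paper]{scrartcl}
\usepackage{a4wide,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\CP}{\mathrm{C}\Pi}
\newcommand{\Mir}{\mathcal{M}}
\newcommand{\Cos}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ba}{{\boldsymbol a}}
\newcommand{\bh}{{\boldsymbol h}}
\newcommand{\bk}{{\boldsymbol k}}
\newcommand{\bt}{{\boldsymbol t}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\bD}{{\boldsymbol \Delta}}
\newcommand{\bG}{{\boldsymbol G}}
\newcommand{\Id}{\mathbf{Id}}

\newtheorem{theorem}{Theorem}[section]
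\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{The size of stable lattice discretizations of spans of multivariate Chebyshev polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\small
Unions of cosine transformed lattices discretize spans of multivariate Chebyshev polynomials and admit fast Fourier transforms. The standard bounds on their size exceed the dimension $|I|$ of the span by a factor of up to $2^{d_s}$, where $d_s$ bounds the number of variables in a basis polynomial. We ask whether better lattices avoid this factor if the sampling matrix is to be well-conditioned. Arbitrary nonnegative node weights are permitted, and nodes of weight zero count towards the size.

In the worst case the answer is negative. In every dimension $d\ge2$ there are downward closed index sets for which any union of unshifted lattices with condition number $\kappa$ has at least $(1-\varepsilon)2^{d-1}|I|/\kappa^2$ nodes. Two rank\mbox{-}1 lattices attain this order on these sets with $\kappa=1+\sqrt2$.

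If the cardinality of the index set and the polynomial degrees are subexponential in $d_s$, the base drops from $2$ to $\e/2$. A single random rank\mbox{-}1 lattice with $(\e/2+o(1))^{d_s}$ nodes then achieves $\kappa=\sqrt3$ with probability at least $1/2$. This base is optimal. For suitable index sets of polynomial cardinality and bounded degree, $(\e/2-\varepsilon)^{d_s}$ nodes are necessary, even for shifted lattices of any rank, as long as the number of lattices and the condition number are bounded by a given power of $d_s$.
\end{abstract}

\section{Introduction}

Many methods for approximating non-periodic functions of $d$ variables work with a span $\CP(I):=\operatorname{span}\{T_\bk\colon\bk\in I\}$ of tensor product Chebyshev polynomials, where $I\subset\N_0^d$ is a finite index set. The coefficients are computed by least squares from samples on a node set $\X\subset[-1,1]^d$. As in \cite{Kae24}, we call $\X$ a spatial discretization of $\CP(I)$ if the Chebyshev matrix $(T_\bk(\bx))_{\bx\in\X,\bk\in I}$ has full column rank. When an iterative solver is used, two further properties matter. The structure of $\X$ determines the cost of one iteration, and the condition number of the matrix controls the number of iterations.

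Cosine transformed lattices have a favorable structure, since they reduce the matrix-vector products to fast Fourier transforms (FFTs). Single rank\mbox{-}1 lattices were studied in \cite{PoVo15,KMNN21,MoCh24}. K\"ammerer \cite{Kae24} reduced the number of nodes by joining $\mathcal O(\log|I|)$ random rank\mbox{-}1 lattices. The general bounds in \cite{KMNN21,Kae24} involve the mirrored index set $\Mir(I)$, which consists of all sign changes of the indices in $I$, cf.\ Table~\ref{tab:bounds}. If each index has $d_s$ nonzero entries, then $|\Mir(I)|=2^{d_s}|I|$.

Without structure, this exponential factor is unnecessary. Weighted least squares is well-conditioned with $\mathcal O(|I|\log|I|)$ suitably drawn nodes \cite{CoMi17}, and even with $4|I|$ suitably selected nodes \cite{BSS12}. The selection can be made within a well-conditioned lattice \cite{BKPU24}. This step is suggested in the conclusion of \cite{Kae24}, on the basis of the small condition numbers observed there. It saves function evaluations, but the FFTs still run over the underlying lattices. We are thus led to the following question.
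\begin{quote}
\emph{How large must a union of cosine transformed lattices be in order that some choice of node weights makes the Chebyshev matrix well-conditioned?}
\end{quote}
We call $\X$ a $\kappa$-stable discretization if a condition number of at most $\kappa$ can be achieved by nonnegative weights, cf.~\eqref{eq:stable}. Zero weights are allowed, so that subsampling is included, and $|\X|$ counts all nodes. Lower bounds on $|\X|$ are therefore lower bounds on the total length of the FFTs.

The closest lower bound known to us is due to Moussa and Chkifa \cite[Section~3.1]{MoCh24}. They note that a single rank\mbox{-}1 lattice satisfying the exact orthogonality condition of \cite{KMNN21}, called plan~A there, has at least $|\Mir(I)|$ points. For equal weights and unshifted lattices, a similar bound follows from the node $(1,\dots,1)^\top$ alone, cf.\ Remark~\ref{rem:equal}, but that argument disappears once this node is dropped. Obstructions can also be produced by frequencies that are huge compared with the lattice sizes, cf.\ \cite[Section~5]{BKPSU24} for the trigonometric system. Our index sets are downward closed or have bounded entries.

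Our first result shows that the factor $2^d$ cannot be avoided in the worst case. In each dimension $d\ge2$ there is a union $I$ of two boxes, with $|\Mir(I)|/|I|$ arbitrarily close to $2^d$, such that every $\kappa$-stable union of unshifted lattices has at least $(1-\varepsilon)|\Mir(I)|/(2\kappa^2)$ nodes, cf.\ Theorem~\ref{thm:fixed}. The number of lattices, their sizes and their ranks are arbitrary. For these index sets and $\kappa=1+\sqrt2$, the bound is sharp up to an absolute constant.

The index sets just mentioned are very large compared with $2^d$. For small index sets, a different base appears. If $\ln|I|$ and the logarithm of the maximal degree are $o(d_s)$, a single rank\mbox{-}1 lattice with $(\e/2+o(1))^{d_s}$ nodes suffices, where $\e/2=1.359\ldots$, cf.\ Theorem~\ref{thm:upper}. In this regime, this improves exponentially on the numbers of nodes in \cite{KMNN21,Kae24}. Corollary~\ref{cor:small} shows that $\e/2$ cannot be lowered, even if polynomially many shifted lattices and polynomially large condition numbers are admitted. In particular, the size of such discretizations is not bounded by any polynomial in $|I|$, $d$ and the degree. This differs sharply from the trigonometric system, where one rank\mbox{-}1 lattice of such polynomial size always gives condition number one \cite[Lemma~5]{KMNN21}. The same proof yields two further lower bounds for shifted lattices and downward closed index sets, cf.\ Corollaries~\ref{cor:lower} and~\ref{cor:two}.

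\begin{table}[tb]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
\textsc{Source}&\textsc{Nodes}&\textsc{Condition}&$|\X|$\\
\midrule
\multicolumn{4}{l}{\emph{Upper bounds for every $I$, up to absolute constants}}\\
\cite{BSS12}&unstructured&$3$&$|I|$\\
\cite{KMNN21}&one rank\mbox{-}1 lattice&full rank&$|I|\,|\Mir(I)|+N_I$\\
\cite{Kae24}&$\mathcal O(\log|I|)$ rank\mbox{-}1 lattices&full rank&$(|\Mir(I)|+N_I)\log|I|$\\
Theorem~\ref{thm:upper}&one rank\mbox{-}1 lattice&$\sqrt3$&$|I|^4(\e/2)^{d_s}\e^{1.2\sqrt{d_s\ln(64|I|)}}+N_I$\\
\midrule
\multicolumn{4}{l}{\emph{Lower bound for certain $I$ with $|I|\le d_s^C$ and $N_I\le C$}}\\
Corollary~\ref{cor:small}&$d_s^\alpha$ shifted lattices&$d_s^\alpha$&$(\e/2-\varepsilon)^{d_s}$\\
\midrule
\multicolumn{4}{l}{\emph{Lower bounds for certain downward closed $I$}}\\
Theorem~\ref{thm:fixed}&any unshifted lattices&$\kappa$&$(1-\varepsilon)\,2^{d-1}|I|/\kappa^2$\\
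Corollary~\ref{cor:lower}&$(\ln|I|)^\alpha$ shifted lattices&$(\ln|I|)^\alpha$&$|I|^{1.28}$\\
Corollary~\ref{cor:two}&$d_s^\alpha$ shifted lattices&$d_s^\alpha$&$(2-\varepsilon)^{d_s}|I|$\\
\bottomrule
\end{tabular}
\caption{Sizes of discretizations of $\CP(I)$, $|I|\ge2$. Each index has at most $d_s$ nonzero entries, and $N_I$ is the largest entry. In the lower bounds, $\varepsilon\in(0,1)$ and $\alpha\in\N$ are fixed, the index sets and the constant $C$ depend on them, and $d_s$ or $|I|$ is large.}\label{tab:bounds}
\end{table}

\begin{remark}
All lower bounds are worst-case statements about the condition number under node weights. They make no claim on the mere full rank property, on other preconditioners, or on particular families such as hyperbolic crosses. For instance, the multiple-shift method of \cite{DuDi26} bounds the condition numbers of small systems that are solved after the FFTs, which is a different notion. Furthermore, Theorem~\ref{thm:upper} bounds the lattice size only. The usual assembly of the FFT input still passes through $\Mir(I)$.
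\end{remark}

Section~\ref{sec:pre} provides the elementary tools. In Section~\ref{sec:fixed} we treat arbitrary unions of unshifted lattices by an equidistribution argument. Section~\ref{sec:few} handles a limited number of shifted lattices by means of random index sets. The matching upper bound with base $\e/2$ is proved in Section~\ref{sec:upper}.

\subsubsection*{Notation}
We set $T_0:=1$, $T_k(x):=\sqrt2\cos(k\arccos x)$ for $k\in\N$, and $T_\bk(\bx):=\prod_jT_{k_j}(x_j)$. Let $\T:=\R/\Z$. The cosine acts componentwise on vectors, and $\Cos(\mathcal T):=\{\cos(2\pi\bt)\colon\bt\in\mathcal T\}$ for $\mathcal T\subset\T^d$. In any dimension, $\mu$ denotes the Chebyshev measure, i.e., the distribution of $\cos(2\pi\bt)$ for uniformly distributed $\bt$. The $T_\bk$ are orthonormal in $L^2(\mu)$, whose norm is denoted by $\|\cdot\|$. All algebraic polynomials are real.

We write $\|\bk\|_0$ for the number of nonzero entries of $\bk$, and
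\[
\Mir(I):=\{\bh\in\Z^d\colon(|h_1|,\dots,|h_d|)^\top\in I\},\qquad N_I:=\max_{\bk\in I}\|\bk\|_\infty .
\]
An index set is downward closed if it contains, along with $\bk$, every index in $\N_0^d$ that is componentwise at most $\bk$.

\section{Weights, Christoffel sums, lattices}\label{sec:pre}

\subsection{Weights}

Let $\kappa\ge1$. A finite set $\X\subset[-1,1]^d$ is a \emph{$\kappa$-stable discretization} of $\CP(I)$ if there are weights $\omega_\bx\ge0$ such that the Marcinkiewicz--Zygmund inequality
\begin{equation}\label{eq:stable}
\|P\|^2\le\sum_{\bx\in\X}\omega_\bx P(\bx)^2\le\kappa^2\|P\|^2\qquad\text{for all }P\in\CP(I)
\end{equation}
holds. Equivalently, the matrix $(\sqrt{\omega_\bx}\,T_\bk(\bx))_{\bx\in\X,\bk\in I}$ has full column rank and spectral condition number at most $\kappa$ for some weights. We define the kernel and the Christoffel sum
\[
K_I(\bx,\by):=\sum_{\bk\in I}T_\bk(\bx)T_\bk(\by),\qquad K_I(\bx):=K_I(\bx,\bx).
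\]
The maximum of $K_I(\bx)$ is $\sum_{\bk\in I}2^{\|\bk\|_0}=|\Mir(I)|$, and it is attained at $(1,\dots,1)^\top$. The following bound on the weights is classical.

\begin{lemma}\label{lem:weights}
If \eqref{eq:stable} holds, then $\omega_\bx K_I(\bx)\le\kappa^2$ for all $\bx\in\X$.
\end{lemma}
\begin{proof}
The polynomial $P=K_I(\bx,\cdot)$ satisfies $\|P\|^2=P(\bx)=K_I(\bx)$. Hence $\omega_\bx K_I(\bx)^2\le\kappa^2K_I(\bx)$.
\end{proof}

\begin{remark}\label{rem:equal}
Suppose that $\boldsymbol0\in I$, that $(1,\dots,1)^\top\in\X$, and that all weights are equal to $\omega$. Then $\omega|\X|\ge1$ and $\omega|\Mir(I)|\le\kappa^2$, and thus $|\X|\ge|\Mir(I)|/\kappa^2$. For general weights this argument gives nothing.
\end{remark}

\subsection{Univariate Christoffel sums}

We abbreviate $K_R:=K_{\{0,\dots,R\}}$ for $R\in\N_0$.

\begin{lemma}\label{lem:KR}
We have $K_R\ge\max(1,(R+1)/5)$ on $[-1,1]$. Moreover, $K_R/(R+1)\to1$ uniformly on $[-1/2,1/2]$ as $R\to\infty$.
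\end{lemma}
\begin{proof}
With $u=\cos^2\theta$ we have $\cos^2\theta+\cos^22\theta=4u^2-3u+1\ge7/16$. Therefore
\[
K_R(\cos\theta)\ge1+\sum_{1\le k\le R/2}(\cos^2k\theta+\cos^22k\theta)\ge1+\frac7{16}\Big\lfloor\frac R2\Big\rfloor\ge\frac{R+1}5 .
\]
The limit follows from $K_R(\cos\theta)=R+\frac12+\frac{\sin((2R+1)\theta)}{2\sin\theta}$.
\end{proof}

\begin{lemma}\label{lem:integrals}
We have
\[
\int T_1^2\ln(T_1^2)\dd\mu=\ln\frac\e2,\qquad
\int T_1^2\ln(1+T_1^2)\dd\mu=2-\sqrt3+\ln\frac{2+\sqrt3}2>1.286\ln2 .
\]
\end{lemma}
\begin{proof}
For $0<q\le1$ we have, with convergence in $L^2$,
\[
\ln\Big(\frac{q+q^{-1}}2+\cos2\theta\Big)=\ln\frac{|1+q\e^{2\ii\theta}|^2}{2q}=-\ln(2q)+2\sum_{l\ge1}\frac{(-1)^{l+1}q^l}l\cos2l\theta .
\]
The mean of this function against $T_1(\cos\theta)^2=1+\cos2\theta$ is $q-\ln(2q)$. We insert $q=1$ and $q=2-\sqrt3$. The second value is $0.8917\ldots$, whereas $1.286\ln2=0.8913\ldots$.
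\end{proof}

\subsection{Lattices}

A \emph{lattice} is a finite subgroup $\Lambda$ of $\T^d$, and a \emph{shifted lattice} is a coset $\Lambda+\bD$ with arbitrary $\bD\in\T^d$. This covers tensor grids and the rank\mbox{-}1 lattices
\[
\Lambda(\bz,M):=\{j\bz/M\bmod\boldsymbol1\colon j=0,\dots,M-1\},\qquad\bz\in\Z^d,\ M\in\N .
\]
A node has at most $2^d$ preimages under the cosine transform, so that $|\Cos(\Lambda+\bD)|\ge2^{-d}|\Lambda|$. Since $j$ and $M-j$ give the same node, we also have $|\Cos(\Lambda(\bz,M))|\le M/2+1$.

\begin{remark}\label{rem:many}
For $M>2N_I$, equal weights on the grid $M^{-1}\Z^d/\Z^d$ give \eqref{eq:stable} with $\kappa=1$. By \cite{BSS12}, every finite tight frame in $\R^n$ contains at most $4n$ vectors that, after rescaling, form a frame with bounds $1$ and $9$. Each of the selected grid points lies in a rank\mbox{-}1 lattice with at most $M$ points. Hence there is always a $3$-stable union of at most $4|I|$ cosine transformed rank\mbox{-}1 lattices with $\mathcal O((N_I+1)|I|)$ nodes. For bounded degrees, a superlinear lower bound must therefore limit the number of lattices, as we do in Section~\ref{sec:few}.
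\end{remark}

\section{Arbitrarily many lattices in fixed dimension}\label{sec:fixed}

By Lemma~\ref{lem:weights}, nodes in a region where $K_I$ is large have small weights. If $\CP(I)$ contains a polynomial concentrated in that region, a stable discretization needs many nodes there. The next lemma provides, in any region, a density that no union of lattices can sample much more often than $\mu$ does. It rests on the classical equidistribution of Galois orbits of torsion points, a special case of \cite{Bi97}. We give a direct proof.

\begin{lemma}\label{lem:density}
Let $V\subset[-1,1]^d$ be nonempty and relatively open, and let $\eta>0$. There is a continuous function $g\ge0$ on $[-1,1]^d$ that vanishes outside $V$, satisfies $\int g\dd\mu=1$, and fulfills
\[
\sum_{\bx\in\X}g(\bx)\le(1+\eta)|\X|
\]
for every finite union $\X$ of cosine transformed unshifted lattices.
\end{lemma}
\begin{proof}
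We fix $\delta\in(0,1)$ with $(1+3\delta)/(1-\delta)\le1+\eta$ and a continuous function $\psi\ge0$ that vanishes outside $V$ and has integral one. We choose a trigonometric polynomial $\tau(\bt)=\sum_{\bh\in J}\hat\tau_\bh\e^{2\pi\ii\bh\cdot\bt}$ with $\boldsymbol0\in J$ and $|\tau(\bt)-\psi(\cos2\pi\bt)|\le\delta$ on $\T^d$. In particular, $|\hat\tau_{\boldsymbol0}|\le1+\delta$. Let $\varphi$ be Euler's totient function, and let $q_0$ be so large that $\sum_\bh|\hat\tau_\bh|\le\delta\varphi(q)$ for all $q>q_0$. The set
\[
E:=\{\bt\in\T^d\colon q\,\bh\cdot\bt\in\Z\text{ for some }\bh\in J\setminus\{\boldsymbol0\}\text{ and }1\le q\le q_0\}
\]
is a compact null set, and so are its images under sign changes. Thus $\Cos(E)$ is compact and $\mu(\Cos(E))=0$. We choose a continuous $\chi\colon[-1,1]^d\to[0,1]$ that vanishes on $\Cos(E)$ and satisfies $\int\psi\chi\dd\mu\ge1-\delta$, and we set $g:=\psi\chi/\int\psi\chi\dd\mu$.

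Now let $\X=\Cos(\Lambda_1\cup\dots\cup\Lambda_L)$, let $M$ be a common multiple of the $|\Lambda_\ell|$, and let $U$ be the group of units modulo $M$. For $u\in U$ and $\bt\in\bigcup_\ell\Lambda_\ell$, the node $\cos(2\pi u\bt)$ lies in $\X$ and depends on $\bt$ only through $\cos(2\pi\bt)$. In this way $U$ acts on $\X$ by permutations. After averaging $\sum_{\bx\in\X}g(\bx)$ over this action, it suffices to show
\begin{equation}\label{eq:orbit}
\frac1{|U|}\sum_{u\in U}(\psi\chi)(\cos2\pi u\bt)\le1+3\delta\qquad\text{for all }\bt\in\textstyle\bigcup_\ell\Lambda_\ell .
\end{equation}
If $\bt\in E$, then $u\bt\in E$ for all $u$, and the left-hand side vanishes. Otherwise, for each $\bh\in J\setminus\{\boldsymbol0\}$, the number $\e^{2\pi\ii\bh\cdot\bt}$ is a primitive $q$th root of unity for some divisor $q>q_0$ of $M$. Its powers with exponents $u\in U$ run equally often through all primitive $q$th roots of unity. The sum of these roots is $0$, $1$ or $-1$, so the average of the powers has modulus at most $1/\varphi(q)$. Consequently, the average of $\tau(u\bt)$ has modulus at most $1+2\delta$. Since $\psi\chi\le\psi$, we obtain \eqref{eq:orbit}.
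\end{proof}

For integers $1\le m\le D\le R$, we consider the downward closed index sets
\begin{equation}\label{eq:boxes}
I=\big(\{0,\dots,m\}^{d-1}\times\{0,\dots,R\}\big)\cup\{0,\dots,D\}^d .
\end{equation}
The long box makes $K_I$ large on a region that does not depend on $R$. The cube supplies a polynomial concentrated there. As $R\to\infty$, the ratio $|\Mir(I)|/|I|$ tends to $2\big(2-\frac1{m+1}\big)^{d-1}$, which is arbitrarily close to $2^d$ for large $m$.

\begin{theorem}\label{thm:fixed}
Let $d\ge2$, $m\in\N$ and $\varepsilon\in(0,1)$. There is a $D\ge m$ such that the following holds for the index set \eqref{eq:boxes} and all sufficiently large $R$. For every $\kappa\ge1$, every finite union $\X$ of cosine transformed unshifted lattices that is a $\kappa$-stable discretization of $\CP(I)$ satisfies
\[
|\X|\ge(1-\varepsilon)\frac{|\Mir(I)|}{2\kappa^2}.
\]
\end{theorem}
\begin{proof}
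Let $b:=(2m+1)^{d-1}$ and $\eta\in(0,1/2)$. Since $K_m(1)=2m+1$, the relatively open set
\[
V:=\Big\{\bx\in[-1,1]^d\colon|x_d|<\tfrac12,\ \prod_{j<d}K_m(x_j)>(1-\eta)b\Big\}
\]
is nonempty. We take $g$ from Lemma~\ref{lem:density}. By approximating $\sqrt g$ uniformly, we find a polynomial $P$ with $|P^2-g|\le\eta/(5b)$ on $[-1,1]^d$. We choose $D\ge m$ at least as large as the degree of $P$. Then $P\in\CP(I)$, and $D$ does not depend on $R$.

We have $K_I(\bx)\ge K_R(x_d)\prod_{j<d}K_m(x_j)$. By Lemma~\ref{lem:KR}, this is at least $(R+1)/5$ everywhere, and at least $(1-2\eta)b(R+1)$ on $V$ for large $R$. Lemmas~\ref{lem:weights} and~\ref{lem:density} now yield
\[
1-\eta\le\|P\|^2\le\sum_{\bx\in\X}\omega_\bx P(\bx)^2\le\kappa^2\sum_{\bx\in\X}\frac{g(\bx)+\eta/(5b)}{K_I(\bx)}\le\frac{\kappa^2|\X|}{b(R+1)}\Big(\frac{1+\eta}{1-2\eta}+\eta\Big).
\]
Finally, $|\Mir(I)|\le b(2R+1)+(2D+1)^d\le2(1+\eta)b(R+1)$ for large $R$. The claim follows if $\eta$ is small enough in terms of $\varepsilon$.
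\end{proof}

Next we show that this is the right order for the index sets \eqref{eq:boxes}.

\begin{theorem}\label{thm:twolattices}
Let $d\ge2$ and $1\le m\le D$ be fixed. For the index set \eqref{eq:boxes} there is a $(1+\sqrt2)$-stable union of two cosine transformed rank\mbox{-}1 lattices with at most $(1+o(1))|\Mir(I)|$ nodes as $R\to\infty$.
\end{theorem}
\begin{proof}
We write $\Mir(I)=B\cup W$, where $B$ is the mirrored long box and $W$ is the mirrored cube. We set
\[
A:=(2D+1)^d,\qquad\rho:=2R+1+A^2,\qquad M:=\rho\,(2m+1)^{d-1},\qquad\lambda(\bh):=\sum_{j<d}h_j(2D+1)^j .
\]
For $\bh\in B\cup W$, the number $\lambda(\bh)$ is a multiple of $2D+1$, has modulus less than $A/2$, and determines $h_1,\dots,h_{d-1}$. For $c\in\{1,A\}$ we define the generating vector $\bz_c\in\Z^d$ by
\[
\bh\cdot\bz_c=\rho\sum_{j<d}h_j(2m+1)^{j-1}+\big(c\lambda(\bh)+h_d\big).
\]
The last bracket has modulus less than $\rho/2$ on $B\cup W$. Hence, if $\bh,\bh'\in B\cup W$ alias, i.e., $\bh\cdot\bz_c\equiv\bh'\cdot\bz_c\pmod M$, then
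\[
h_d'-h_d=c\big(\lambda(\bh)-\lambda(\bh')\big)\qquad\text{and}\qquad\sum_{j<d}(h_j-h_j')(2m+1)^{j-1}\equiv0\pmod{(2m+1)^{d-1}}.
\]
These relations imply $\bh=\bh'$ if both frequencies lie in $B$, and the first relation does so if both lie in $W$. If $\bh\in W\setminus B$ and $\bh'\in B$ alias, then $2D+1\le|\lambda(\bh)-\lambda(\bh')|<A$. It follows that $|h_d'|<A+D$ for $c=1$, and $|h_d'|\ge A(2D+1)-D\ge A+D$ for $c=A$.

We join two distinct frequencies by an edge if they alias on one of the two lattices. By the above, no edge arises from both lattices, each element of $B$ has at most one neighbor, and each element of $W\setminus B$ has at most two neighbors, which lie in $B$. The components are paths with at most two edges, so the adjacency matrix $\boldsymbol A$ has spectral norm at most $\sqrt2$.

For $P\in\CP(I)$, the function $P(\cos2\pi\bt)$ has a vector $\hat{\boldsymbol p}$ of Fourier coefficients that is supported on $\Mir(I)$ and has Euclidean norm $\|P\|$. We obtain
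\[
\frac1{2M}\sum_{c\in\{1,A\}}\sum_{j=0}^{M-1}P\big(\cos(2\pi j\bz_c/M)\big)^2=\hat{\boldsymbol p}^{\,*}\big(\Id+\tfrac12\boldsymbol A\big)\hat{\boldsymbol p},
\]
which lies between $(1-1/\sqrt2)\|P\|^2$ and $(1+1/\sqrt2)\|P\|^2$. The ratio of the two constants is $(1+\sqrt2)^2$. There are at most $M+2$ nodes, and $M\le|\Mir(I)|+A^2(2m+1)^{d-1}$.
\end{proof}

\section{Few shifted lattices in high dimensions}\label{sec:few}

Shifts destroy the symmetry used in Lemma~\ref{lem:density}, and the index sets \eqref{eq:boxes} are huge. We now use a different property of lattices, namely that there are not many of them. We build blocks of indices, each of which forces a stable discretization to visit an exponentially small region. A lattice can be adapted to a few of these regions, but not to many random ones.

Throughout this section we fix the following data:
\begin{itemize}
\item finite nonempty sets $S,S'\subset\N_0$,
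\item a univariate polynomial $f\in\CP(S')$ with $\|f\|=1$ such that $f^2=vK_S$ for a continuous function $v\ge0$ on $[-1,1]$,
\item numbers $\eta>0$ and $\alpha\in\N$.
\end{itemize}
Constants, including those hidden in the $\mathcal O$ notation and in the words ``sufficiently large'', depend on these data only. The exponential rate of the lower bound will be
\begin{equation}\label{eq:gamma}
\gamma:=\int f^2\ln K_S\dd\mu .
\end{equation}
This number is finite because $K_S$ is a nonzero polynomial.

\subsection{A single block of indices}

For small $\delta>0$, we choose a polynomial $G$ with $|G-\ln(K_S+\delta)|\le\delta$ on $[-1,1]$ and set $H:=\e^\delta(f^2+\delta\max v)$. If $\delta$ is small enough, then
\begin{equation}\label{eq:GH}
H>0,\qquad v\,\e^G\le H,\qquad\int H\dd\mu\le1+\eta,\qquad\int f^2G\dd\mu\ge\gamma-\eta .
\end{equation}
We fix an integer $Q\ge\eta^{-1}\max_{[-1,1]}H$ and put
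\[
w:=2\alpha+1,\qquad N:=\max(S\cup S')+w\max(\deg G,\deg H).
\]

Let $s\in\N$, let $R\in\N_0$ with $R\le\e^{\alpha s}$, and let $d:=Qs+1$. We arrange the first $Qs$ variables in $s$ groups and denote them by $x_{j,b}$, $j=1,\dots,s$, $b=1,\dots,Q$. The last variable is $x_d$, and the entries of indices are labeled in the same way. A vector $\ba\in\{1,\dots,Q\}^s$ selects one variable from each group. With $\bar H_j(\bx):=Q^{-1}\sum_{b=1}^QH(x_{j,b})$, we define
\begin{gather*}
F_\ba(\bx):=\prod_{j=1}^sf(x_{j,a_j}),\qquad Y_\ba(\bx):=\sum_{j=1}^s\big(G(x_{j,a_j})+1-\bar H_j(\bx)\big),\\
Z_\ba(\bx):=\prod_{j=1}^sH(x_{j,a_j})\,\e^{1-\bar H_j(\bx)}.
\end{gather*}
The function $Z_\ba$ measures how useful a node is for the selection $\ba$. If $\ba$ is drawn uniformly at random, then every node $\bx$ satisfies
\begin{equation}\label{eq:EZ}
\E_\ba Z_\ba(\bx)=\prod_{j=1}^s\bar H_j(\bx)\,\e^{1-\bar H_j(\bx)}\le1 .
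\end{equation}

The block that belongs to $\ba$ is $I_\ba:=B_\ba\cup W_\ba$, with the following two parts.
\begin{itemize}
\item $B_\ba$ consists of all $\bk\in\N_0^d$ with $k_{j,a_j}\in S$ for all $j$, with $k_d\le R$, and with all other entries equal to zero.
\item $W_\ba$ is obtained from the indices with $k_{j,a_j}\in S'$ for all $j$ and all other entries zero, by replacing at most $w$ of the first $Qs$ entries with arbitrary numbers from $\{0,\dots,N\}$.
\end{itemize}

\begin{lemma}\label{lem:block}
Let $s$ be sufficiently large, let $I\supset I_\ba$, and let $\X$ be any $s^\alpha$-stable discretization of $\CP(I)$. Then
\[
\sum_{\bx\in\X}Z_\ba(\bx)\ge\frac{R+1}{10s^{2\alpha}}\,\e^{(\gamma-4\eta)s}.
\]
\end{lemma}
\begin{proof}
Under the probability measure $F_\ba^2\dd\mu$, the $s$ summands of $Y_\ba$ are independent, identically distributed and bounded by a constant. By \eqref{eq:GH} and the choice of $Q$, their mean is
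\[
y=\int f^2G\dd\mu+1-\frac{Q-1}Q\int H\dd\mu-\frac1Q\int f^2H\dd\mu\ge\gamma-3\eta .
\]
We set $P:=F_\ba\,(Y_\ba-sy)^w$. Then $\|P\|^2$ is the $2w$th central moment of $Y_\ba$ under this measure. In its expansion only products of at most $w$ distinct centered summands contribute, and hence $\|P\|^2=\mathcal O(s^w)$.

The function $Y_\ba$ is a sum of univariate polynomials. Thus each monomial of $(Y_\ba-sy)^w$ involves at most $w$ variables and has degree at most $w\max(\deg G,\deg H)$. It follows that $F_\ba$ and $P$ belong to $\CP(W_\ba)\subset\CP(I)$.

Let $\X':=\{\bx\in\X\colon Y_\ba(\bx)\ge(y-\eta)s\}$. The upper bound in \eqref{eq:stable}, applied to $P$, gives
\[
\sum_{\bx\in\X\setminus\X'}\omega_\bx F_\ba(\bx)^2\le(\eta s)^{-2w}\sum_{\bx\in\X}\omega_\bx P(\bx)^2=\mathcal O(s^{2\alpha-w})=\mathcal O(s^{-1}).
\]
The lower bound in \eqref{eq:stable}, applied to $F_\ba$, now shows that $\sum_{\bx\in\X'}\omega_\bx F_\ba(\bx)^2\ge1/2$ for large $s$.

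Since $I\supset B_\ba$, Lemma~\ref{lem:KR} yields $K_I(\bx)\ge\frac{R+1}5\prod_jK_S(x_{j,a_j})$. Together with $f^2=vK_S$, Lemma~\ref{lem:weights} and \eqref{eq:GH}, this implies
\[
\omega_\bx F_\ba(\bx)^2\le\frac{5s^{2\alpha}}{R+1}\prod_{j=1}^sv(x_{j,a_j})\le\frac{5s^{2\alpha}}{R+1}\prod_{j=1}^s\big(H\e^{-G}\big)(x_{j,a_j})=\frac{5s^{2\alpha}}{R+1}\,Z_\ba(\bx)\,\e^{-Y_\ba(\bx)}.
\]
We sum over $\X'$, where $Y_\ba\ge(\gamma-4\eta)s$, and obtain the claim.
\end{proof}

\subsection{Counting shifted lattices}

There are infinitely many shifts. We round them in a way that preserves the number of distinct nodes.

\begin{lemma}\label{lem:round}
There is a nonempty family $\F$ of finite node sets, with $\log_2|\F|=\mathcal O(s^3)$, that has the following property. For every cosine transformed shifted lattice $\X$ with $|\X|\le(R+1)\e^{\gamma s}$ there is an $\X^*\in\F$ such that
\[
|\X^*|=|\X|\qquad\text{and}\qquad\sum_{\bx\in\X}Z_\ba(\bx)\le\e\sum_{\bx\in\X^*}Z_\ba(\bx)\quad\text{for all }\ba .
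\]
\end{lemma}
\begin{proof}
Since $H$ is a positive polynomial, the functions $\bt\mapsto\ln Z_\ba(\cos2\pi\bt)$ have a common Lipschitz constant $\nu=\mathcal O(s)$ with respect to the maximum norm. We may assume that $\nu\ge2$ is an integer.

Let $\X=\Cos(\Lambda+\bD)$ and $M:=|\Lambda|$. Then $M\le M_0:=\lceil2^d(R+1)\e^{\gamma s}\rceil$, and $\log M_0=\mathcal O(s)$. We define $\bD^*\in(2M\nu)^{-1}\Z^d$ as follows. If $2M\Delta_j\in\Z$, we set $\Delta_j^*:=\Delta_j$. Otherwise, we choose $\Delta_j^*$ with $|\Delta_j^*-\Delta_j|\le(2M\nu)^{-1}$ and $2M\Delta_j^*\notin\Z$, which is possible because $\nu\ge2$.

For $\bt,\bt'\in\Lambda$, the equality $\cos2\pi(t_j+\Delta_j)=\cos2\pi(t_j'+\Delta_j)$ holds if and only if $t_j-t_j'\in\Z$ or $t_j+t_j'+2\Delta_j\in\Z$. The second case requires $2M\Delta_j\in\Z$. Hence the same pairs of lattice points are identified for $\bD$ and for $\bD^*$. Therefore $\cos2\pi(\bt+\bD)\mapsto\cos2\pi(\bt+\bD^*)$ is a bijection from $\X$ onto $\X^*:=\Cos(\Lambda+\bD^*)$, and it changes each $\ln Z_\ba$ by at most one.

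A lattice with $M$ points is a subgroup of $M^{-1}\Z^d/\Z^d$ and is generated by $d$ elements. Thus there are at most $M^{d^2}$ such lattices. We let $\F$ consist of all sets $\Cos(\Lambda+\bD^*)$ with $|\Lambda|=M\le M_0$ and $\bD^*\in(2M\nu)^{-1}\Z^d$. Then $|\F|\le M_0^{d^2+1}(2M_0\nu)^d$, and $d=\mathcal O(s)$.
\end{proof}

\subsection{Joining random blocks}

\begin{theorem}\label{thm:few}
Let $S,S',f,\eta,\alpha$ be as fixed at the beginning of this section, and let $\gamma$ be given by \eqref{eq:gamma}. There are constants $Q,N,C$ such that, for all sufficiently large $s$ and all integers $0\le R\le\e^{\alpha s}$, some index set $I\subset\{0,\dots,N\}^{Qs}\times\{0,\dots,R\}$ has the following properties.
\begin{enumerate}
\item[(a)] We have $(R+1)|S|^s\le|I|\le s^C\big((R+1)|S|^s+|S'|^s\big)$, and $\|\bk\|_0\le s+2\alpha+1$ for all $\bk\in I$. If $S$ and $S'$ are downward closed, then so is $I$.
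\item[(b)] Every $s^\alpha$-stable discretization $\X$ of $\CP(I)$ that is a union of at most $s^\alpha$ cosine transformed shifted lattices satisfies $|\X|\ge(R+1)\,\e^{(\gamma-5\eta)s}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $L:=s^\alpha$ and let $\F$ be the family from Lemma~\ref{lem:round}. For a fixed tuple $(\X_1^*,\dots,\X_L^*)\in\F^L$ and uniformly random $\ba$, the estimate
\begin{equation}\label{eq:markov}
\sum_{\ell=1}^L\sum_{\bx\in\X_\ell^*}Z_\ba(\bx)\le2\sum_{\ell=1}^L|\X_\ell^*|
\end{equation}
holds with probability at least $1/2$, by \eqref{eq:EZ} and Markov's inequality. We draw $r:=\lfloor L\log_2|\F|\rfloor+1=\mathcal O(s^{\alpha+3})$ independent vectors $\ba_1,\dots,\ba_r$. The probability that some tuple violates \eqref{eq:markov} for all of them is at most $|\F|^L2^{-r}<1$. We fix a draw for which this does not happen and set $I:=I_{\ba_1}\cup\dots\cup I_{\ba_r}$.

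We have $|B_\ba|=(R+1)|S|^s$ and $|W_\ba|\le|S'|^s(d(N+1))^w$, and each index in $I_\ba$ has at most $s+w$ nonzero entries. If $S$ and $S'$ are downward closed, then lowering an entry leads neither out of $B_\ba$ nor out of $W_\ba$. This proves (a).

Let $\X=\X_1\cup\dots\cup\X_L$ be as in (b), where lattices are repeated if necessary. We may assume $|\X|\le(R+1)\e^{\gamma s}$. Lemma~\ref{lem:round} then provides sets $\X_\ell^*\in\F$, and \eqref{eq:markov} holds for some $\ba\in\{\ba_1,\dots,\ba_r\}$. With Lemma~\ref{lem:block} we conclude that
\[
\frac{R+1}{10s^{2\alpha}}\,\e^{(\gamma-4\eta)s}\le\sum_{\ell=1}^L\sum_{\bx\in\X_\ell}Z_\ba(\bx)\le2\e\sum_{\ell=1}^L|\X_\ell|\le2\e s^\alpha|\X| .
\]
Since $20\e s^{3\alpha}\le\e^{\eta s}$ for large $s$, assertion (b) follows.
\end{proof}

We apply the theorem to three choices of $S$ and $f$.

\begin{corollary}\label{cor:small}
Let $\varepsilon\in(0,1)$ and $\alpha\in\N$. There is a $C\in\N$ such that, for all sufficiently large $d_s$, some index set $I\subset\{0,\dots,C\}^d$ with $d\le Cd_s$, $|I|\le d_s^C$ and $\max_{\bk\in I}\|\bk\|_0\le d_s$ has the following property. Every $d_s^\alpha$-stable discretization of $\CP(I)$ that is a union of at most $d_s^\alpha$ cosine transformed shifted lattices has at least $(\e/2-\varepsilon)^{d_s}$ nodes.
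\end{corollary}
\begin{proof}
We take $S=S'=\{1\}$, $f=T_1$ and $R=0$. Then $v=1$, and $\gamma=\ln(\e/2)$ by Lemma~\ref{lem:integrals}. We choose $\eta$ with $\e^{\gamma-5\eta}>\e/2-\varepsilon$ and apply Theorem~\ref{thm:few} with $\alpha+1$ in place of $\alpha$ and with $s=d_s-2\alpha-3$. For large $d_s$ we have $s^{\alpha+1}\ge d_s^\alpha$ and $\e^{(\gamma-5\eta)s}\ge(\e/2-\varepsilon)^{d_s}$.
\end{proof}

\begin{corollary}\label{cor:lower}
Let $\alpha\in\N$. There are a constant $C$ and arbitrarily large downward closed index sets $I\subset\{0,\dots,C\}^d$ with $d\le C\ln|I|$ that have the following property. Every $(\ln|I|)^\alpha$-stable discretization of $\CP(I)$ that is a union of at most $(\ln|I|)^\alpha$ cosine transformed shifted lattices has at least $|I|^{1.28}$ nodes.
\end{corollary}
\begin{proof}
We take $S=S'=\{0,1\}$, $f=T_1$ and $R=0$. Then $v=T_1^2/(1+T_1^2)$ is continuous. By Lemma~\ref{lem:integrals} we can choose $\eta$ with $\gamma-5\eta\ge1.286\ln2$. Theorem~\ref{thm:few} gives $2^s\le|I|\le s^{\mathcal O(1)}2^s$. For large $s$ we therefore have $\ln|I|\le s$ and $|\X|\ge2^{1.286s}\ge|I|^{1.28}$.
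\end{proof}

\begin{corollary}\label{cor:two}
Let $\varepsilon\in(0,1)$ and $\alpha\in\N$. There is a constant $C$ such that, for all sufficiently large $d_s$, some downward closed index set $I\subset\N_0^d$ with $d\le Cd_s$, $|I|\le C^{d_s}$ and $\max_{\bk\in I}\|\bk\|_0\le d_s$ has the following property. Every $d_s^\alpha$-stable discretization of $\CP(I)$ that is a union of at most $d_s^\alpha$ cosine transformed shifted lattices has at least $(2-\varepsilon)^{d_s}|I|$ nodes.
\end{corollary}
\begin{proof}
We choose $m\in\N$ and $\eta>0$ with $\frac{2m+1}{m+1}\e^{-6\eta}>2-\varepsilon$ and take $S=\{0,\dots,m\}$. Since $K_S\ge1$, every normalized polynomial $f$ is admissible. Let $f$ be the normalized multiple of $(1+x)^D$. As $D\to\infty$, the measure $f^2\dd\mu$ converges weakly to the point mass at $1$. We can therefore fix $D$ such that $\gamma\ge\ln(2m+1)-\eta$, and we set $S'=\{0,\dots,D\}$.

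We apply Theorem~\ref{thm:few} with an integer $\alpha'\ge\max(\alpha+1,\ln(D+1))$ in place of $\alpha$, with $s=d_s-2\alpha'-1$, and with $R+1=(D+1)^s$. Then $|I|\le s^{\mathcal O(1)}(R+1)(m+1)^s$ and $|\X|\ge(R+1)(2m+1)^s\e^{-6\eta s}$. The claim follows for large $d_s$.
\end{proof}

\section{A single rank\mbox{-}1 lattice with base $\e/2$}\label{sec:upper}

The bounds of \cite{KMNN21,Kae24} involve $|\Mir(I)|$, which is the maximum of $K_I$. With weights, the nodes where $K_I$ is close to its maximum can be discarded. It is enough to keep a region that carries almost all of the integral of $K_I$. For a single $T_\bk$, this leads to the relative entropy $\|\bk\|_0\ln(\e/2)$ of $T_\bk^2\dd\mu$ with respect to $\mu$. The same principle governs the sample size in importance sampling with independent nodes \cite{ChDi18}. For a lattice, we have to control the dependence between the nodes in addition.

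In this section, $I\subset\N_0^d$ is any index set with $n:=|I|\in\N$ and $\|\bk\|_0\le d_s$ for all $\bk\in I$, where $d_s\in\N$. We set
\begin{equation}\label{eq:Theta}
\Theta:=n\Big(\frac\e2\Big)^{d_s}\exp\Big(\frac65\sqrt{d_s\ln(64n)}\Big),
\end{equation}
and we consider a prime $M$ with
\begin{equation}\label{eq:M}
M>2N_I\qquad\text{and}\qquad M\ge32n^3\Theta+1 .
\end{equation}
Let $\bu$ be uniformly distributed on $\{0,\dots,M-1\}^d$, and put $\by_\lambda:=\cos(2\pi\lambda\bu/M)$ for $\lambda=1,\dots,M-1$. All $\by_\lambda$ have the same distribution. Since $M>2N_I$, we have $\E K_I(\by_1)=n$.

\begin{lemma}\label{lem:tail}
We have $\E\big[K_I(\by_1)\,\mathbf 1_{\{K_I(\by_1)>\Theta\}}\big]\le1/32$.
\end{lemma}
\begin{proof}
Let $\xi:=\sqrt{\ln(64n)/d_s}$. If $\xi>1$, then $\Theta>2^{d_s}n\ge K_I$, and there is nothing to prove. So let $\xi\le1$. For $1\le p\le2$ we define
\[
\ell(p):=\ln\int|T_1|^{2p}\dd\mu=\ln\frac{2^p\,\Gamma(p+1/2)}{\sqrt\pi\,\Gamma(p+1)}\ge0 .
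\]
We have $\ell(1)=0$, and $\ell'(1)=\ln(\e/2)$ by Lemma~\ref{lem:integrals}. Moreover,
\[
\ell''(p)=\sum_{i\ge0}\Big(\frac1{(p+i+1/2)^2}-\frac1{(p+i+1)^2}\Big)\le\ell''(1)=\frac{\pi^2}3-3<\frac25 .
\]
For $p:=1+\xi$ this gives $\ell(p)\le\xi\ln(\e/2)+\xi^2/5$.

For $1\le k\le N_I$, the expectation $\E|T_k(\cos(2\pi u_1/M))|^{2p}$ is the equispaced Riemann sum with $M$ points of $(2\cos^22\pi t)^p$. This function has total variation at most $16$ on $[0,1]$. The expectation is therefore at most $\e^{\ell(p)}+16/M\le\e^{\ell(p)+16/M}$. Since $M\ge32(\e/2)^{d_s}\ge24d_s$, we obtain $\E|T_\bk(\by_1)|^{2p}\le2\e^{d_s\ell(p)}$ for all $\bk\in I$. By Minkowski's inequality, the quantity to be estimated is at most
\[
\Theta^{-\xi}\,\E K_I(\by_1)^p\le2\,\Theta^{-\xi}n^{1+\xi}\e^{d_s\ell(p)}\le2n\,\e^{-\xi^2d_s}=\frac1{32}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pairs}
For all but at most $2n^2$ values of $\lambda\in\{1,\dots,M-1\}$, we have $\E K_I(\by_1,\by_\lambda)^2=n$.
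\end{lemma}
\begin{proof}
The components of $\bu$ are independent, and hence
\[
\E K_I(\by_1,\by_\lambda)^2=\sum_{\bk,\bk'\in I}\prod_{j=1}^d\E\Big[(T_{k_j}T_{k_j'})\big(\cos\tfrac{2\pi u_j}M\big)\,(T_{k_j}T_{k_j'})\big(\cos\tfrac{2\pi\lambda u_j}M\big)\Big].
\]
Let $\lambda\not\equiv\pm1\pmod M$. Since $T_k(\cos\theta)^2=1+\cos2k\theta$ for $k\ge1$, all factors of a term with $\bk=\bk'$ are equal to one. For $\bk\ne\bk'$, we fix a position $j$ with $a:=k_j\ne b:=k_j'$. The function $(T_aT_b)(\cos\theta)$ has the frequencies $\pm a\pm b$, none of which is divisible by $M$. Thus the $j$th factor vanishes unless $\lambda\equiv\pm\big((a+b)/(a-b)\big)^{\pm1}\pmod M$. Altogether we have excluded at most $2+4\binom n2\le2n^2$ values.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $I\subset\N_0^d$ consist of $n\ge1$ indices with at most $d_s\ge1$ nonzero entries each. Let $\Theta$ be given by \eqref{eq:Theta}, let $M$ be a prime satisfying \eqref{eq:M}, and let $\bz$ be drawn uniformly from $\{0,\dots,M-1\}^d$. With probability at least $1/2$, the set $\Cos(\Lambda(\bz,M))$ is a $\sqrt3$-stable discretization of $\CP(I)$. More precisely, the nodes $\bx_j:=\cos(2\pi j\bz/M)$ then satisfy
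\[
\|P\|^2\le\frac2{M-1}\sum_{\substack{1\le j\le M-1\\K_I(\bx_j)\le\Theta}}P(\bx_j)^2\le3\|P\|^2\qquad\text{for all }P\in\CP(I).
\]
\end{theorem}
\begin{proof}
Let $\chi$ be the indicator function of $\{K_I\le\Theta\}$. We consider the Gram matrix
\[
\bG:=\frac1{M-1}\sum_{j=1}^{M-1}\chi(\bx_j)\big(T_\bk(\bx_j)T_{\bk'}(\bx_j)\big)_{\bk,\bk'\in I}.
\]
Each $\bx_j$ is distributed like $\by_1$, so Lemma~\ref{lem:tail} gives $\E\operatorname{tr}\bG\ge n-1/32$. The pair $(\bx_j,\bx_{j'})$ is distributed like $(\by_1,\by_\lambda)$ with $\lambda\equiv j'/j\pmod M$. Therefore
\[
\E\operatorname{tr}\bG^2=\frac1{M-1}\sum_{\lambda=1}^{M-1}\E\big[\chi(\by_1)\chi(\by_\lambda)K_I(\by_1,\by_\lambda)^2\big].
\]
By Lemma~\ref{lem:pairs} and $\chi\le1$, all but $2n^2$ of these expectations are at most $n$. For the remaining ones we use $K_I(\by_1,\by_\lambda)^2\le K_I(\by_1)K_I(\by_\lambda)$, which bounds each of them by $n\Theta$. For the Frobenius norm we obtain
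\[
\E\|\bG-\Id\|_F^2=\E\operatorname{tr}\bG^2-2\,\E\operatorname{tr}\bG+n\le\frac{2n^3\Theta}{M-1}+\frac1{16}\le\frac18 .
\]
By Markov's inequality, $\|\bG-\Id\|_F\le1/2$ holds with probability at least $1/2$. In that case all eigenvalues of $2\bG$ lie in $[1,3]$.
\end{proof}

\begin{remark}\label{rem:sharp}
If $\ln|I|=o(d_s)$ and $\ln(N_I+1)=o(d_s)$, Bertrand's postulate provides an admissible prime $M=(\e/2+o(1))^{d_s}$, whatever the dimension $d$. The index sets of Corollary~\ref{cor:small} satisfy both assumptions. Hence $\e/2$ is the exact worst-case base in this regime. It is the same for one unshifted rank\mbox{-}1 lattice with condition number $\sqrt3$ as for $d_s^\alpha$ shifted lattices of any rank with condition number $d_s^\alpha$, for each fixed $\alpha$.
\end{remark}

\section*{Conclusion}

Node weights do not remove the exponential factor from the size of well-conditioned lattice discretizations of Chebyshev spans. For certain large downward closed index sets, the cardinality of the mirrored index set is the correct order, however many unshifted lattices are joined. For index sets of subexponential cardinality and degree, discarding nodes lowers the base from $2$ to $\e/2$, and polynomially many shifted lattices cannot do better in the worst case. Since zero weights are admitted, the lower bounds also apply to the lattices that underlie any well-conditioned subsampled scheme.

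Two questions remain open. We do not know the best exponent in Corollary~\ref{cor:lower}. Nor have we determined the worst-case size when $\ln|I|$ is proportional to $d_s$, where Theorem~\ref{thm:few} gives a lower bound for each choice of $S$ and $f$.

\end{document}
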